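# Charging Each Bit to the Tasks That Use It: Optimal Compression Bounds for Multi-Task Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-vacuous generalization bounds for deep multi-task networks are obtained by counting the bits in a joint encoding of all models. This count treats every bit as if it could be used to overfit every task.

In this work, we replace the total encoding length by one cost for each *group* of tasks. Imposing all these constraints carries no union-bound penalty. The resulting bound is never larger than that of Zakerinia, Ghobadi and Lampert (2025). For $n$ tasks, its complexity term can be smaller by a factor of order $\sqrt n$, whichever encoder is used for the earlier bound. We also prove a fast-rate version and show that it is essentially final: *every* valid bound that depends only on the models and their per-task training errors is matched by it, for a suitable encoder, up to terms of order $\tilde O(m^{-1/2})$ for $m$ examples per task.

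## 1 Introduction

Deep networks that are trained jointly on related tasks often generalize from very few examples per task. Zakerinia, Ghobadi and Lampert (2025) explained this by compression. If $n$ models, trained on $m$ examples each, can be encoded together in $L$ bits, then their average generalization gap is at most about $\sqrt{L\log 2/(2mn)}$. Combined with a low-dimensional parametrization, this gave the first non-vacuous guarantees for deep multi-task learning.

Their analysis leaves one feature of the problem unused: the loss on a task depends only on that task's model. The bits of an adapter that serves ten tasks cannot be used to overfit the other ninety. A bound based on $L$ alone must nevertheless allow for all bits being spread evenly over all tasks, which is the worst case because the square root is concave.

In this work, we determine how much can be gained from this structure. We make three contributions.

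- We prove **generalization bounds in which each group of tasks pays only for the bits needed to describe its own models**, even if that description uses the training data of the other tasks. They imply both earlier bounds, for every encoder and without additional terms.
- For networks built from shared and private modules, **we obtain a closed-form bound**. It can improve on both joint and task-by-task analyses by a polynomial factor in $n$.
- We show that **the new bounds are optimal, including their leading constant**. This holds for each regular class of models, and also in comparison with all bounds that are computed from the models and their per-task training errors.

## 2 Background

Let $\mathcal F$ be a countable set of models. Task $i\in[n]$ has a data distribution $p_i$ on a set $\mathcal Z$, a training set $S_i$ of $m$ examples from $p_i$, and a loss $\ell_i:\mathcal F\times\mathcal Z\to[0,1]$. All $mn$ examples are independent. For a tuple $F=(f_1,\dots,f_n)$, let $\rho(F),\hat\rho(F)\in[0,1]^n$ be the vectors of per-task risks and training errors,
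$$\rho_i(F)=\mathbb E_{z\sim p_i}\ell_i(f_i,z),\qquad \hat\rho_i(F)=\frac1m\sum_{z\in S_i}\ell_i(f_i,z).$$
Their averages over the tasks are $\mathcal R(F)$ and $\widehat{\mathcal R}(F)$.

A *group* is a nonempty set $A\subseteq[n]$. We write $F_A=(f_i)_{i\in A}$, and $x(A)=\sum_{i\in A}x_i$ for a vector $x$. The divergence between Bernoulli distributions is $\operatorname{kl}(q|r)=q\log\frac qr+(1-q)\log\frac{1-q}{1-r}$. Throughout, $\delta\in(0,1)$.

Our starting point uses two prefix-free codes. A *meta-encoder* describes a shared parameter $E$ in $l(E)$ bits. Given $E$, a *multi-task encoder* describes $F$ in $l_E(F)$ bits. We set $L=l(E)+l_E(F)$.

**Theorem 1** (Zakerinia, Ghobadi and Lampert, 2025). *Each of the following holds with probability at least $1-\delta$ for all $E$ and $F$:*
$$\mathcal R(F)\le\widehat{\mathcal R}(F)+\sqrt{\frac{L\log2+\log\frac1\delta}{2mn}},\tag{1}$$
$$\operatorname{kl}\big(\widehat{\mathcal R}(F)\,|\,\mathcal R(F)\big)\le\frac{L\log 2+\log\frac{2\sqrt{mn}}\delta}{mn}.\tag{2}$$

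## 3 Group-wise generalization guarantees for multi-task learning

### 3.1 Compression-based guarantees from group encoders

We first introduce encoders that assign a cost to every group.

**Definition 1.** A *group encoder* consists of

- a countable set of *headers* $H$, with weights $w_H>0$ such that $\sum_Hw_H\le1$;
- for each header $H$ and group $A$, a number $N_{H,A}\in\{1,2,\dots,\infty\}$ and a *list* $\mathcal L_{H,A}\subseteq\mathcal F^A$ with at most $N_{H,A}$ elements.

The numbers $w_H$ and $N_{H,A}$ are fixed in advance. The list $\mathcal L_{H,A}$ may be any fixed measurable function of the training sets $S_j$ with $j\notin A$. The header $H$ *covers* $F$ if $F_A\in\mathcal L_{H,A}$ for every group $A$. The *cost* of a group and the set of *feasible budgets* are
$$C_H(A)=\log\frac{N_{H,A}}{w_H},\qquad \mathcal B_H(c)=\big\{b\in[0,\infty]^n:\ b(A)\le C_H(A)+c\ \text{ for all groups }A\big\}.$$

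A group is left unconstrained by choosing $N_{H,A}=\infty$ and $\mathcal L_{H,A}=\mathcal F^A$. Our main result is the following.

**Theorem 2.** *For any group encoder, with probability at least $1-\delta$, every header $H$ and every tuple $F$ covered by $H$ satisfy*
$$\mathcal R(F)\le\widehat{\mathcal R}(F)+\gamma_H,\qquad\text{where}\quad\gamma_H=\sup_{b\in\mathcal B_H(\log\frac1\delta)}\ \frac1n\sum_{i=1}^n\sqrt{\frac{b_i}{2m}}.\tag{3}$$

The fast-rate version also uses the training errors. For each header, fix in advance a partition $\mathcal P_H$ of the tasks into blocks, and let $M_H=\prod_{G\in\mathcal P_H}(m|G|+1)$. For $q\in[0,1]^n$, let $U_H(q)$ be the value of the convex program
$$\sup_{q',r\in[0,1]^n}\ \frac1n\sum_{i=1}^n r_i\quad\text{subject to}\quad
\begin{cases}\big(m\operatorname{kl}(q_i'|r_i)\big)_{i\in[n]}\in\mathcal B_H\big(\log\frac{2M_H}\delta\big),\\[2pt] m\,q'(G)\le\lceil m\,q(G)\rceil\ \text{ for all }G\in\mathcal P_H.\end{cases}$$

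**Theorem 3.** *For any group encoder, with probability at least $1-\delta$, every header $H$ and every tuple $F$ covered by $H$ satisfy both*
$$\mathcal R(F)\le U_H\big(\hat\rho(F)\big)\qquad\text{and}\qquad\operatorname{kl}\big(\widehat{\mathcal R}(F)\,|\,\mathcal R(F)\big)\le\frac{C_H([n])+\log\frac4\delta}{mn}.\tag{4}$$

The second inequality in (4) is the classical Occam bound (see Langford, 2005). We include it so that the theorem is never weaker than (2).

Both theorems apply under exactly the hypotheses of Theorem 1. Given a meta-encoder and a multi-task encoder, partition the encoded pairs $(E,F)$ into classes on which $L$ is constant. Any data-independent partition of this kind is allowed. Use the classes as headers, with
$$w_H=|H|\,2^{-L},\qquad\mathcal L_{H,A}=\{F_A:(E,F)\in H\},\qquad N_{H,A}=|\mathcal L_{H,A}|.$$

**Proposition 4.** *This is a group encoder, with $C_H(A)=L\log2-\log(|H|/N_{H,A})$. Its term $\gamma_H$ is at most the square-root term in (1). It is strictly smaller if and only if some group satisfies*
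$$C_H(A)+\log\tfrac1\delta<\tfrac{|A|}{n}\big(L\log2+\log\tfrac1\delta\big).$$
*If $mn\ge4$, then (4) implies (2).*

**Discussion.** One can read $b_i$ as the information spent on overfitting task $i$. Bound (1) restricts only the total $b([n])$. Bound (3) improves on it as soon as one group can be described with less than its proportional share of the total.

Theorem 2 imposes up to $2^n-1$ constraints, yet its confidence term is only $\log\frac1\delta$. This does not follow from a union bound, and the observed deviations generally violate the constraints. Even for one fixed tuple, $\sum_im\operatorname{kl}(\hat\rho_i|\rho_i)$ can be of order $n$. Instead, the proof conditions on the event that the bound fails. If that event were too likely, the *conditional means* of $\hat\rho$ and $\rho$ would satisfy all constraints at once, which gives a contradiction.

### 3.2 Computing the bounds

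For architectures with shared backbones, adapters or sparsely used basis vectors, the group costs can be read off directly.

**Definition 2.** In a *modular encoder*, a codeword begins with a header $H$, written in a prefix-free code with $l(H)$ bits. The header determines a collection of modules, where module $j$ has a length of $l_j$ bits and a group $I_j$ of users. The rest of the codeword gives the contents of the modules. The model $f_i$ is a function of $H$ and of the modules with $i\in I_j$.

This is a group encoder with $w_H=2^{-l(H)}$ and $\log_2N_{H,A}=\sum_{j:I_j\cap A\ne\emptyset}l_j$. A shared parameter $E$ can be part of the header or a module used by all tasks. Since our bounds are uniform over headers, the sharing pattern can be learned from the data.

**Corollary 5.** *Consider a modular encoder and let $c_0=l(H)\log2+\log\frac1\delta$. For all $t\in(0,\infty)^n$,*
$$\gamma_H\le\frac1n\sqrt{\frac1{2m}\Big(\sum_i\frac1{t_i}\Big)\Big(c_0\max_it_i+\log 2\sum_jl_j\max_{i\in I_j}t_i\Big)}.\tag{5}$$
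*Suppose the sets $I_j$ partition $[n]$, and put $a_i=l_j\log2/|I_j|$ for $i\in I_j$. Then*
$$\gamma_H=\frac1n\sum_{i=1}^n\sqrt{\frac{\max(a_i,\tau)}{2m}},\qquad\text{where $\tau$ solves }\ \sum_{i=1}^n(\tau-a_i)_+=c_0.\tag{6}$$

The choice $t=(1,\dots,1)$ in (5) gives (1), and $t$ may be optimized after training at no cost. Formula (6) is a water-filling rule: private bits stay with their tasks, and the shared bits raise the lowest budgets to a common level. It is strictly better than (1) unless $\tau\ge\max_ia_i$.

*Table 1: Complexity terms (lower is better) in an illustrative configuration with $n=100$, $m=1000$, $\delta=0.05$ and a 2000-bit header. Ninety tasks have 10 private bits each.*

| private bits of each of the other ten tasks | 10 | 500 | 2000 |
|---|---|---|---|
| total length, (1) | 0.102 | 0.166 | 0.282 |
| group costs, (6) | 0.102 | 0.137 | 0.178 |

#### 3.2.1 A better encoder does not close the gap

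Let $k<n$ tasks share one module of $l$ bits, whose content can be recovered from each of their models. Let the other tasks have fixed models, and let the header be empty. Write $\lambda=l\log2$ and assume $\delta\le\frac12$ and $\lambda\ge n\log\frac1\delta$. Then (6) gives
$$\gamma_H=\frac{\sqrt{k\lambda}+\sqrt{(n-k)\log(1/\delta)}}{n\sqrt{2m}}\le\frac2n\sqrt{\frac{k\lambda}{2m}}.$$

By Kraft's inequality, *any* joint encoder spends at least $l$ bits on one of these $2^l$ tuples. For that tuple, the complexity term in (1) is at least $\frac12\sqrt{n/k}\,\gamma_H$.

One could instead average single-task bounds. In each per-task code, less than a $1/k$ fraction of the $2^l$ models have length below $l-\log_2k$. Some tuple therefore has at least this length in all $k$ codes. Its averaged complexity term is at least $\frac kn\sqrt{(\lambda-\log k)/(2m)}\ge\sqrt{k/8}\,\gamma_H$, because $\lambda\ge(k+1)\log 2\ge2\log k$.

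For $k=1$ we thus gain a factor $\sqrt n/2$ over (1). For $k\approx\sqrt n$ we gain a factor of order $n^{1/4}$ over both approaches.

### 3.3 Application to transfer between tasks

Lists may depend on the data outside their group. This can help even when all tasks play symmetric roles. Let the shared parameter be a quantized vector $E\in[s]^d$, and let each $f_i$ be decoded from $E$ and $l_0$ private bits. Fix a partition of the tasks into folds $A_1,\dots,A_K$. Let $E^{(k)}\in[s]^d$ be computed by a fixed rule from the data outside $A_k$.

**Corollary 6.** *With probability at least $1-\delta$, the following holds for all $E$ and all private bits. If $u$ is the largest Hamming distance between $E$ and one of $E^{(1)},\dots,E^{(K)}$, then*
$$\mathcal R(F)\le\widehat{\mathcal R}(F)+\sqrt{\frac{nl_0\log2+Ku\log(ds)+K\log\frac{d+1}\delta}{2mn}}.$$

Here $E$ may be trained on all tasks. In place of its full cost $d\log s$, we pay for the entries that change when a fold is left out.

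## 4 Optimality of the guarantees

In this section $\mathcal F$ is finite and the lists do not depend on the data. As in Theorems 1–3, the distributions and losses are arbitrary.

We first consider a given class of tuples. Call $T\subseteq\mathcal F^n$ *regular* if, for every group $A$, all elements of $T_A=\{F_A:F\in T\}$ have the same number of extensions in $T$. For example, the tuples decoded from one header of a modular encoder form a regular class whenever each model determines the modules it uses.

**Theorem 7.** *Let $T$ be nonempty and regular, and let $m$ be even. Let $\gamma$ be the term (3) for a single header with weight $1$, lists $T_A$ and $N_A=|T_A|$. Let $b$ attain the supremum, and put $\beta=\max_ib_i/m$. Then there are tasks with zero-one loss for which*
$$\mathbb E\max_{F\in T}\big(\mathcal R(F)-\widehat{\mathcal R}(F)\big)\ \ge\ \frac{\gamma}{\sqrt{1+2\beta}}-\frac2{\sqrt m}-\sqrt{\frac{\log(1/\delta)}{2mn}}.$$

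For fixed $\delta$, the leading constant of Theorem 2 is therefore exact whenever $1\ll b_i\ll m$, uniformly in $n$.

Next, we compare with bounds that need not involve any encoding. Let $\mathbb G=\{0,\frac1m,\dots,1\}$. Call $B:\mathcal F^n\times\mathbb G^n\to[0,1]$ a *valid bound* if, for all tasks with zero-one loss, with probability at least $\frac12$,
$$\mathcal R(F)\le B(F,\hat\rho(F))\quad\text{for all }F.$$
Because $B$ may be discontinuous, we allow a small perturbation of the training errors:
$$B^\varepsilon(F,q)=\max\big\{B(F,q'):\ q'\in\mathbb G^n,\ \tfrac1n\|q'-q\|_1\le\varepsilon\big\}.$$

**Theorem 8.** *Let $|\mathcal F|\le2^D$ for an integer $D\ge1$, and put $\varepsilon=4\sqrt{\log(4mnD)/m}$. For every valid bound $B$ there is a modular encoder, with nested user sets, that has the following property. For all $F\in\mathcal F^n$ and $q\in\mathbb G^n$, some header $H$ covers $F$ and satisfies*
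$$U_H(q)\le B^\varepsilon(F,q)+\varepsilon+\sqrt{\frac{\log(1/\delta)}{2mn}},$$
*where $\mathcal P_H$ is the partition into single tasks.*

**Discussion.** Theorem 8 loses no multiplicative constant. Its error depends only logarithmically on the number of tasks and on the uncompressed model size $D$.

The corresponding statement is false for (1) and (2). Consider the example of Section 3.2.1 with $n=100$, $k=1$, all training errors equal to $\frac12$, and $\lambda/m\to1$ as $m\to\infty$. Then $\varepsilon\to0$, and Theorem 2 certifies a gap that tends to about $0.007$. For any encoder, there is a tuple for which (1) and (2) allow a gap of at least $\frac12\sqrt{1-e^{-2\lambda/(mn)}}$, which tends to about $0.070$.

## 5 Related work

The closest work is that of Zakerinia, Ghobadi and Lampert (2025), which builds on the single-task compression bounds of Zhou et al. (2019) and Lotfi et al. (2022). PAC-Bayesian multi-task bounds typically use one joint complexity term (Pentina and Lampert, 2014; Guan and Lu, 2022) or one term per task (Amit and Meir, 2018). In our language, they constrain either the full group or the singletons.

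Zakerinia and Lampert (2025) treat unequal sample sizes and stochastic models. For encoded models and equal sample sizes, their task-wise bound reads
$$\sum_im\operatorname{kl}(\hat\rho_i|\rho_i)\le L\log2+\log\tfrac1\delta+n\log(2\sqrt m).$$
Its last term is smaller than the term $n\log(m+1)$ that Theorem 3 pays for singleton blocks. However, it is again a single constraint on the total, and it also allows the gap $0.070$ in the example above. Bounds that use finer loss statistics (Jang et al., 2023) or the disagreement with a surrogate model (Bazinet et al., 2026) rely on additional information and are complementary to ours.

Information measures of parts of the sample appear in the in-expectation bounds of Bu et al. (2020) and Frey et al. (2026). The latter show that their bounds have no comparable high-probability version. Their quantities average the learner over the remaining data, whereas our lists must contain the models that were actually learned. The idea behind Corollary 6 is that of data-dependent priors (Ambroladze et al., 2006; Mhammedi et al., 2019).

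Our proofs draw on several known ideas. Conditioning on a convex event goes back to Csiszár (1984). Constraints on all subsets, and their reduction to a chain, occur in the nonhierarchical random energy model of Bolthausen and Kistler (2006). Their result is asymptotic and concerns Gaussian energies on a product space with a fixed number of factors. Ordering coordinates by their weights is the greedy method of Edmonds (1970). Strengthening a weak second-moment estimate by concentration is due to Frieze (1990).

## 6 Conclusion

We showed that the compression bound for multi-task learning can be refined, at no cost, by a constraint for each group of tasks. Among bounds computed from the models and their training errors, the refinement is optimal up to lower-order terms.

Our contribution is theoretical, and we do not claim better numbers on existing benchmarks. When all tasks use the same shared parameters and have private parts of similar length, (6) coincides with (1). Theorem 7 shows that this is essentially unavoidable without further information, such as that used in Corollary 6. The optimality results do not restrict bounds that exploit a particular loss or architecture. Theorem 8 is informative only for $m\gg\log(mnD)$, and its encoder is not computationally efficient. A natural next step is to use (5) as a training objective for learning which tasks should share which modules.

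## References

- A. Ambroladze, E. Parrado-Hernández, J. Shawe-Taylor. Tighter PAC-Bayes bounds. NeurIPS, 2006.
- R. Amit, R. Meir. Meta-learning by adjusting priors based on extended PAC-Bayes theory. ICML, 2018.
- M. Bazinet, V. Zantedeschi, P. Germain. Bound to disagree: Generalization bounds via certifiable surrogates. arXiv:2602.23128, 2026.
- E. Bolthausen, N. Kistler. On a nonhierarchical version of the generalized random energy model. *Ann. Appl. Probab.* 16, 2006.
- Y. Bu, S. Zou, V. Veeravalli. Tightening mutual information-based bounds on generalization error. *IEEE J. Sel. Areas Inf. Theory* 1, 2020.
- T. Cover, J. Thomas. *Elements of Information Theory*, 2nd ed. Wiley, 2006.
- I. Csiszár. Sanov property, generalized I-projection and a conditional limit theorem. *Ann. Probab.* 12, 1984.
- J. Edmonds. Submodular functions, matroids, and certain polyhedra. *Combinatorial Structures and Their Applications*, 1970.
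- M. Frey, J. Zhu, M. Gastpar. Block-sample MAC-Bayes generalization bounds. ICLR, 2026.
- A. Frieze. On the independence number of random graphs. *Discrete Math.* 81, 1990.
- J. Guan, Z. Lu. Fast-rate PAC-Bayesian generalization bounds for meta-learning. ICML, 2022.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA* 58, 1963.
- K. Jang, K.-S. Jun, I. Kuzborskij, F. Orabona. Tighter PAC-Bayes bounds through coin-betting. COLT, 2023.
- J. Langford. Tutorial on practical prediction theory for classification. *JMLR* 6, 2005.
- S. Lotfi et al. PAC-Bayes compression bounds so tight that they can explain generalization. NeurIPS, 2022.
- C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.
- Z. Mhammedi, P. Grünwald, B. Guedj. PAC-Bayes un-expected Bernstein inequality. NeurIPS, 2019.
- A. Pentina, C. H. Lampert. A PAC-Bayesian bound for lifelong learning. ICML, 2014.
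- E. Slud. Distribution inequalities for the binomial law. *Ann. Probab.* 5, 1977.
- H. Zakerinia, D. Ghobadi, C. H. Lampert. From low intrinsic dimensionality to non-vacuous generalization bounds in deep multi-task learning. arXiv:2501.19067, 2025.
- H. Zakerinia, C. H. Lampert. Fast rate bounds for multi-task and meta-learning with different sample sizes. NeurIPS, 2025.
- W. Zhou et al. Non-vacuous generalization bounds at the ImageNet scale: A PAC-Bayesian compression approach. ICLR, 2019.

## A Proofs

Lemmas 9–11 are given in Section A.6.

### A.1 Comparison of the bounds

*Proof of Proposition 4.* Kraft's inequality gives $\sum_Hw_H=\sum_E2^{-l(E)}\sum_F2^{-l_E(F)}\le1$. In particular, each class is finite. A class covers all of its tuples, and the formula for $C_H(A)$ is immediate.

Since $N_{H,[n]}\le|H|$, we have $C_H([n])\le L\log2$. Together with $4\le2\sqrt{mn}$, this shows that (4) implies (2).

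It also shows that every $b\in\mathcal B_H(\log\frac1\delta)$ has $b([n])\le\Lambda:=L\log2+\log\frac1\delta$. By strict concavity,
$$\frac1n\sum_i\sqrt{\frac{b_i}{2m}}\le\sqrt{\frac{\Lambda}{2mn}},$$
with equality exactly for $b=(\Lambda/n,\dots,\Lambda/n)$. The feasible set is compact. Hence $\gamma_H$ is strictly smaller than the right side if and only if this vector violates a constraint. ∎

### A.2 Proofs of Theorems 2 and 3

*Proof of Theorem 2.* Fix $H$ with $\gamma_H<\infty$, and let
$$\Gamma=\Big\{(q,r):\tfrac1n\textstyle\sum_i(r_i-q_i)>\gamma_H\Big\}.$$
For $b_i=m\operatorname{kl}(q_i|r_i)$, Pinsker's inequality gives $r_i-q_i\le\sqrt{b_i/(2m)}$. Therefore no point of $\Gamma$ has $b\in\mathcal B_H(\log\frac1\delta)$. By Lemma 9, the probability that (3) fails for some tuple covered by $H$ is at most $w_H\delta$. Summing over $H$ completes the proof. ∎

*Proof of Theorem 3.* The value $U_H(q)$ depends on $q$ only through the integers $k_G=\lceil m\,q(G)\rceil\in\{0,\dots,m|G|\}$. Denote it by $U_{H,k}$. For each of the $M_H$ possible vectors $k$, let
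$$\Gamma_k=\Big\{(q',r):\ m\,q'(G)\le k_G\text{ for all }G\in\mathcal P_H,\quad\tfrac1n\textstyle\sum_ir_i>U_{H,k}\Big\}.$$
By the definition of $U_{H,k}$, Lemma 9 applies to $\Gamma_k$ with $c=\log(2M_H/\delta)$. A tuple that violates the first inequality of (4) has $(\hat\rho(F),\rho(F))\in\Gamma_k$ for some $k$. The total probability of such a violation is thus at most $\sum_HM_H\cdot w_H\delta/(2M_H)\le\delta/2$.

For the second inequality we may assume $N_{H,[n]}<\infty$. The list $\mathcal L_{H,[n]}$ does not depend on any data. By Lemma 11(a), each of its elements violates the inequality with probability at most $w_H\delta/(2N_{H,[n]})$. Summing over the list and over $H$ gives at most $\delta/2$. ∎

### A.3 Proofs of the corollaries

*Proof of Corollary 5.* Let $b$ be feasible. Applying the constraints to the level sets of $t$ gives
$$\sum_it_ib_i=\int_0^{\max_it_i}b(\{i:t_i>y\})\,dy\le c_0\max_it_i+\log2\sum_jl_j\max_{i\in I_j}t_i.$$
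Now (5) follows from the Cauchy–Schwarz inequality $(\sum_i\sqrt{b_i})^2\le(\sum_i1/t_i)(\sum_it_ib_i)$.

For (6), let $b_i=\max(a_i,\tau)$. This vector is feasible, because $b(A)\le a(A)+c_0$. To see that it is optimal, take $t_i=b_i^{-1/2}$, which is constant on each $I_j$. Since $c_0>0$, some $a_i$ is below $\tau$, so $\max_it_i=\tau^{-1/2}$. The last factor in (5) equals
$$\sum_i\frac{(\tau-a_i)_+}{\sqrt\tau}+\sum_i\frac{a_i}{\sqrt{b_i}}=\sum_i\sqrt{b_i}.$$
Hence the upper bound (5) equals the value at $b$. ∎

*Proof of Corollary 6.* Use the headers $u\in\{0,\dots,d\}$ with weights $1/(d+1)$. The list for $A_k$ contains all sub-tuples decoded from some $E$ within distance $u$ of $E^{(k)}$. It has at most $(ds)^u2^{l_0|A_k|}$ elements and depends only on data outside $A_k$. Leave the other groups unconstrained. Adding the $K$ constraints bounds $b([n])$ by the numerator in the statement. Theorem 2 and Jensen's inequality give the claim. ∎

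### A.4 Proof of Theorem 7

Both lower bounds use the following *independent-error tasks* with risks $r\in[0,1]^n$. We take $\mathcal Z=\{0,1\}^{\mathcal F}$ and $\ell_i(f,z)=z_f$, and under $p_i$ the coordinates of $z$ are independent Bernoulli$(r_i)$ variables. Every model then has risk $r_i$ on task $i$, and the training errors are independent across all pairs $(i,f)$.

Put
$$y_i=(\sqrt{b_i}-1)_+,\qquad d_i=\frac{y_i}{\sqrt{2(m+2y_i^2)}}<\frac12,\qquad r_i=\frac12+d_i.$$
Since $y_i^2\le\beta m$, the average $\bar d$ of the $d_i$ satisfies
$$\bar d\ge\frac{\gamma}{\sqrt{1+2\beta}}-\frac1{\sqrt{2m}}.\tag{7}$$

Let $\pi_i$ be the probability that a fixed model has training error at most $\frac12$ on task $i$. Its number of correct predictions is $\mathrm{Bin}(m,\frac12-d_i)$, so Lemma 11(c) gives
$$\pi_i\ge\Phi\Big(-\frac{2d_i\sqrt m}{\sqrt{1-4d_i^2}}\Big)=\Phi(-\sqrt2\,y_i).$$
If $b_i\le1$, the right side is $\frac12$. Otherwise, integrating the normal density over $[\sqrt2y_i,\sqrt2(y_i+1)]$ shows that it is at least $e^{-b_i}/\sqrt\pi$. In both cases, $\pi_i\ge e^{-b_i}/2$.

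Let $P$ be uniform on $T$, with marginals $P_A$. By regularity and the feasibility of $b$,
$$P_A(F_A)=\frac1{|T_A|}\le\frac{e^{-b(A)}}\delta\le\frac{2^n}\delta\prod_{i\in A}\pi_i .$$
By Lemma 10, with probability at least $4^{-n}\delta$ some $F\in T$ has all training errors at most $\frac12$. On this event $W:=\max_{F\in T}(\mathcal R(F)-\widehat{\mathcal R}(F))\ge\bar d$.

Changing one example changes $W$ by at most $1/(mn)$. Lemma 11(b) therefore implies
$$\mathbb EW\ge\bar d-\sqrt{\frac{n\log4+\log(1/\delta)}{2mn}}.$$
The claim follows from (7) and $1/\sqrt2+\sqrt{\log2}<2$. ∎

### A.5 Proof of Theorem 8

Write $h=\log(4mnD)>1$, and fix $q\in\mathbb G^n$ and $v\in\mathbb G$. For $x\in[0,\infty)^n$ define
$$g_i(x_i)=\max\{r\in[0,1]:m\operatorname{kl}(q_i|r)\le x_i\},\qquad V(x)=\frac1n\sum_ig_i(x_i).$$
Each $g_i$ is nondecreasing and concave, and it is differentiable on $(0,\infty)$. Indeed, it is constant if $q_i=1$, and otherwise it inverts the increasing convex function $m\operatorname{kl}(q_i|\cdot)$ on $[q_i,1)$.

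Concavity and Pinsker's inequality give $g_i(x_i+y_i)-g_i(x_i)\le g_i(y_i)-g_i(0)\le\sqrt{y_i/(2m)}$. Hence
$$V(x+y)\le V(x)+\sqrt{\frac{y([n])}{2mn}}\qquad\text{for }x,y\in[0,\infty)^n.\tag{8}$$

In Steps 1 and 2, $T$ is any nonempty subset of $\{F:B^\varepsilon(F,q)\le v\}$ and $P$ is uniform on $T$. For $F\in T$ and an ordering $\sigma$ of the tasks, let $P^\sigma_i(F)$ be the conditional probability of $f_i$ given the models that precede it in $\sigma$. Put
$$x_i^\sigma(F)=1+\log\frac1{P_i^\sigma(F)}.$$
Let $x^*(F)$ maximize $V$ over the convex hull of the $n!$ vectors $x^\sigma(F)$. All its coordinates are at least $1$.

**Step 1: choosing an ordering.** Let $t=\nabla V(x^*(F))\ge0$, and let $\sigma=\sigma(F)$ list the tasks by nonincreasing $t_i$. We claim that, for $b\ge0$ and $c\ge0$,
$$b(A)\le x^\sigma(A)+c\ \text{ for all initial segments $A$ of }\sigma\quad\Longrightarrow\quad V(b)\le V(x^*)+\sqrt{\frac c{2mn}}.\tag{9}$$

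Define $b'$ by $b'(A)=(b(A)-c)_+$ on initial segments. Then $0\le b'\le b$ and $(b-b')([n])\le c$, and $b'(A)\le x^\sigma(A)$ on initial segments. Summation by parts gives $\langle t,b'\rangle\le\langle t,x^\sigma\rangle$. The optimality of $x^*$ gives $\langle t,x^\sigma\rangle\le\langle t,x^*\rangle$. By concavity,
$$V(b')\le V(x^*)+\langle t,b'-x^*\rangle\le V(x^*),$$
and (9) follows from (8).

**Step 2: at least half of the tuples in $T$ satisfy $V(x^*(F))\le v+\frac1m$.** For an ordering $\sigma$ and a group $A$, let
$$Q(F)=P_A(F_A)\prod_{i\notin A}P_i^\sigma(F).$$
This is the probability of obtaining $F$ by first drawing $F_A$ from $P_A$ and then drawing the other models in the order $\sigma$, each given its predecessors. On histories of probability zero, the draw is arbitrary. Hence $\sum_{F\in T}Q(F)\le1$. Moreover,
$$Q(F)/P(F)=P_A(F_A)\,e^{x^\sigma(A)-|A|}.$$
By Markov's inequality and a union bound over $(\sigma,A)$, all $F$ outside a set of $P$-mass at most $\frac14$ satisfy
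$$P_A(F_A)\le4\,n!\,(2e)^n\,e^{-x^\sigma(A)}\qquad\text{for all }\sigma\text{ and }A.\tag{10}$$
After taking logarithms, (10) is linear in $x^\sigma$. It therefore also holds with $x^*$ in place of $x^\sigma$.

Suppose the claim of this step is false. Then a set of mass at least $\frac14$ satisfies both (10) and $V(x^*)>v+\frac1m$. For each of its tuples, put $r_i=\lfloor m\,g_i(x_i^*)\rfloor/m$. Since $q_i\le r_i\le g_i(x_i^*)$, we have
$$m\operatorname{kl}(q_i|r_i)\le x_i^*\qquad\text{and}\qquad\tfrac1n\textstyle\sum_ir_i>v.$$
By the pigeonhole principle, the vector $r$ is the same on a subset $T'$ with $P(T')\ge\frac14(m+1)^{-n}$.

Consider the independent-error tasks with these risks. Let $\pi_i$ be the probability that a fixed model has training error exactly $q_i$ on task $i$. By Lemma 11(d), $\pi_i\ge e^{-x_i^*(F)}/(m+1)$ for every $F\in T'$. By (10), Lemma 10 applies with $\kappa=4\,n!\,(2e)^n(m+1)^n$. For
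$$\Delta=\min_{F\in T'}\tfrac1n\|\hat\rho(F)-q\|_1,$$
it yields
$$\mathbb P(\Delta=0)\ge\frac1{16\,n!\,(4e)^n(m+1)^{2n}}\ge(256\,e\,nm^2)^{-n}\ge e^{-5nh}.$$

Changing one example changes $\Delta$ by at most $1/(mn)$. The lower tail in Lemma 11(b) gives $\mathbb E\Delta\le\sqrt{5h/(2m)}<\varepsilon/2$. The upper tail then gives $\mathbb P(\Delta>\varepsilon)\le e^{-8nh}<\frac12$. Whenever $\Delta\le\varepsilon$, some $F\in T'$ satisfies
$$B(F,\hat\rho(F))\le B^\varepsilon(F,q)\le v<\tfrac1n\textstyle\sum_ir_i=\mathcal R(F).$$
This happens with probability greater than $\frac12$, which contradicts the validity of $B$.

**Step 3: the encoder.** For each pair $(q,v)$, let $T^0=\{F:B^\varepsilon(F,q)\le v\}$. Let $T^{k+1}$ consist of those $F\in T^k$ with $V(x^*(F))>v+\frac1m$, where $x^*$ is computed for $T=T^k$. By Step 2, $|T^{k+1}|\le|T^k|/2$. Thus $T^{nD+1}$ is empty.

A header is a tuple $(q,v,k,\sigma,l_1,\dots,l_n)$ with $k,l_1,\dots,l_n\in\{0,\dots,nD\}$. Module $i$ has $l_i$ bits and is used by task $i$ and all tasks after it in $\sigma$.

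The models are decoded in the order $\sigma$. Given the preceding models, at most $2^{l_i}$ models have conditional probability at least $2^{-l_i}$ under the uniform distribution on $T^k$. Module $i$ selects one of them. Unused strings and undefined cases are decoded to a default model.

The number of headers is $(m+1)^{n+1}(nD+1)^{n+1}n!\le e^{2nh}n^n$. With a fixed-length header code and $M_H=(m+1)^n$, we get
$$c:=l(H)\log2+\log\frac{2M_H}\delta\le2nh+n\log(2mn)+\log\frac4\delta\le4nh+\log\frac1\delta.$$

**Step 4: evaluating the bound.** Given $F$ and $q$, let $v=\lceil mB^\varepsilon(F,q)\rceil/m$, and let $k$ be the last index with $F\in T^k$. With all quantities computed for $T^k$, choose $\sigma=\sigma(F)$ and $l_i=\lceil\log_2(1/P_i^\sigma(F))\rceil$. These lengths are at most $nD$, because $P_i^\sigma(F)\ge1/|T^k|$. The resulting header $H$ covers $F$, and $l_i\log2\le x_i^\sigma$. By the choice of $k$, we have $V(x^*)\le v+\frac1m$.

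Let $(q',r)$ be feasible in the program for $U_H(q)$, and put $b_i=m\operatorname{kl}(q_i'|r_i)$. Since $q_i'\le q_i$, either $r_i\le q_i$ or $\operatorname{kl}(q_i|r_i)\le\operatorname{kl}(q_i'|r_i)$. In both cases, $r_i\le g_i(b_i)$.

An initial segment $A$ of $\sigma$ uses exactly the modules $i\in A$, so $b(A)\le x^\sigma(A)+c$. By (9),
$$U_H(q)\le v+\frac1m+\sqrt{\frac c{2mn}}\le B^\varepsilon(F,q)+\frac2m+\sqrt{\frac{2h}m}+\sqrt{\frac{\log(1/\delta)}{2mn}}.$$
Finally, $\frac2m+\sqrt{2h/m}\le\varepsilon$. ∎

### A.6 Auxiliary lemmas

**Lemma 9.** *Fix a header $H$ and $c\ge0$. Let $\Gamma\subseteq[0,1]^n\times[0,1]^n$ be a deterministic set defined by finitely many linear inequalities, strict or not. Suppose that no $(q,r)\in\Gamma$ has $(m\operatorname{kl}(q_i|r_i))_i\in\mathcal B_H(c)$. Then the event $\Omega$ that some $F$ covered by $H$ has $(\hat\rho(F),\rho(F))\in\Gamma$ satisfies $\mathbb P(\Omega)\le w_He^{-c}$.*

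*Proof.* Suppose that $\mathbb P(\Omega)>w_He^{-c}$. On $\Omega$, let $\tilde F$ be the first such tuple in a fixed enumeration of $\mathcal F^n$. Put
$$\bar q=\mathbb E[\hat\rho(\tilde F)\mid\Omega],\qquad\bar r=\mathbb E[\rho(\tilde F)\mid\Omega].$$
Linear inequalities are preserved by expectations, so $(\bar q,\bar r)\in\Gamma$.

For $\theta\in\mathbb R$, let $\psi_\theta(q,r)=\theta q-\log(1-r+re^\theta)$. This function is jointly convex in $(q,r)$, and $\sup_\theta\psi_\theta(q,r)=\operatorname{kl}(q|r)$. Fix a group $A$ with $N_{H,A}<\infty$ and a vector $\theta\in\mathbb R^A$. The random variable
$$Y(F_A)=\exp\Big(m\sum_{i\in A}\psi_{\theta_i}\big(\hat\rho_i(F),\rho_i(F)\big)\Big)$$
depends only on $F_A$ and on the data of the tasks in $A$. For fixed $F_A$ it has expectation at most $1$, by independence and the inequality $e^{\theta x}\le1-x+xe^\theta$ for $x\in[0,1]$.

The list $\mathcal L_{H,A}$ is independent of the data in $A$, and on $\Omega$ it contains $\tilde F_A$. Jensen's inequality gives
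$$\exp\Big(m\sum_{i\in A}\psi_{\theta_i}(\bar q_i,\bar r_i)\Big)\le\mathbb E[Y(\tilde F_A)\mid\Omega]\le\frac1{\mathbb P(\Omega)}\,\mathbb E\sum_{F_A\in\mathcal L_{H,A}}Y(F_A)\le\frac{N_{H,A}}{\mathbb P(\Omega)}.$$
Both ends of this chain are deterministic, so we may take the supremum over $\theta$. We obtain
$$\sum_{i\in A}m\operatorname{kl}(\bar q_i|\bar r_i)\le C_H(A)+c.$$
This holds for every group $A$, with the same point $(\bar q,\bar r)\in\Gamma$, which contradicts the assumption. ∎

**Lemma 10.** *Let $P$ be a probability distribution on a finite set $T\subseteq\mathcal F^n$, let $T'\subseteq T$, and let $\kappa\ge1$. Let the events $\mathcal E_{i,f}$ be mutually independent, with $\mathbb P(\mathcal E_{i,f})=\pi_i>0$. Suppose that $P_A(F_A)\le\kappa\prod_{i\in A}\pi_i$ for all $F\in T'$ and all groups $A$. Then, with probability at least $P(T')/(2^n\kappa)$, there is an $F\in T'$ for which all events $\mathcal E_{i,f_i}$ occur.*

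*Proof.* Let
$$Z=\sum_{F\in T'}P(F)\prod_i\frac{\mathbf 1[\mathcal E_{i,f_i}]}{\pi_i},$$
so that $\mathbb EZ=P(T')$. Two tuples $F,F'$ that agree exactly on $A\subseteq[n]$ contribute $P(F)P(F')/\prod_{i\in A}\pi_i$ to $\mathbb EZ^2$. With the convention $P_\emptyset=1$,
$$\mathbb EZ^2\le\sum_{F\in T'}P(F)\sum_{A\subseteq[n]}\frac{P_A(F_A)}{\prod_{i\in A}\pi_i}\le2^n\kappa\,P(T').$$
The claim follows from $(\mathbb EZ)^2\le\mathbb P(Z>0)\,\mathbb EZ^2$. ∎

**Lemma 11** (standard inequalities).

(a) (Hoeffding, 1963, Theorem 1.) *If $\bar X$ is the average of $N$ independent $[0,1]$-valued random variables, then $\mathbb P(N\operatorname{kl}(\bar X|\mathbb E\bar X)>t)\le2e^{-t}$ for $t\ge 0$.*

(b) (McDiarmid, 1989.) *Let $W$ be a function of $N$ independent random variables that changes by at most $1/N$ when one of them changes. For $t\ge0$, both $\mathbb P(W\ge\mathbb EW+t)$ and $\mathbb P(W\le\mathbb EW-t)$ are at most $e^{-2Nt^2}$.*

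(c) (Slud, 1977.) *If $0<p\le\frac12$ and $k$ is an integer with $mp\le k\le m(1-p)$, then $\mathbb P(\mathrm{Bin}(m,p)\ge k)\ge\Phi\big(-(k-mp)/\sqrt{mp(1-p)}\big)$, where $\Phi$ is the standard normal distribution function.*

(d) (Cover and Thomas, 2006, Section 11.1.) *For $q\in\mathbb G$ and $r\in[0,1]$, $\mathbb P(\mathrm{Bin}(m,r)=mq)\ge e^{-m\operatorname{kl}(q|r)}/(m+1)$.*
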